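# Oscillating Post–Widder kernels with application to minimax estimation in Lévy mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a known nonzero Lévy process in $\mathbb R^d$ and let $T$ be an independent time with a $\beta$-Hölder density $p$. The characteristic function of $Y_T$ is the Laplace transform of $p$ on the curve $\ell$ traced by the characteristic exponent of $Y$. We study the minimax risk of estimating $p(x)$, $x>0$, from $n$ copies of $Y_T$. For compound Poisson processes it has order $(\ln n)^{-\beta/2}$. For all other Lévy processes it is $O((\ln n)^{-\beta})$, and it is determined by the mixtures generated by complex Post–Widder kernels, up to constants, a replacement of $n$ by a fixed power of $n$, and an arbitrarily small shift of $x$. If $Y_t$ has a density in $L^q$ for some $q>1$ and $t<x$, the bounds can be read off from the distance between $\ell$ and the imaginary axis. Examples show that neither $q>1$ nor $t<x$ can be dropped. For gamma and variance gamma processes with nonzero drift, the exact rate is a power of $n$ whose exponent depends on $x$.

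*Keywords:* Laplace transform, Post–Widder formula, Lévy process, statistical Skorohod embedding, minimax rates.

## 1 Introduction

For an integrable function $f$ on $\mathbb R_+$ write
$$\mathcal L[f](z)=\int_0^\infty e^{-zt}f(t)\,dt,\qquad \operatorname{Re}z\ge0 .$$
How well a density $p$ can be recovered from inexact values of $\mathcal L[p]$ depends on where these values are given. On the imaginary axis the problem is one of Fourier inversion. On the positive half-line it is severely ill-posed, and a classical tool is the Post–Widder approximation
$$p(x)\approx\frac{(-1)^N}{N!}\,z^{N+1}\mathcal L[p]^{(N)}(z),\qquad z=N/x. \tag{1}$$
Belomestny, Mai and Schoenmakers [2] moved the node $z$ to a complex curve near the real axis. They used the resulting formula to estimate the mixing density of a normal variance-mean mixture.

Much more general curves occur in statistics. Let $Y$ be a Lévy process with $\mathbb E e^{\mathrm i\langle u,Y_t\rangle}=e^{-t\psi(u)}$, and let $T$ be an independent time with density $p$. Then
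$$\mathbb E e^{\mathrm i\langle u,Y_T\rangle}=\mathcal L[p](\psi(u)),$$
so a sample from $Y_T$ gives noisy values of $\mathcal L[p]$ on $\ell=\psi(\mathbb R^d)$. Recovering $p$ from such a sample is the generalized statistical Skorohod embedding problem of Belomestny and Schoenmakers [4].

In [4], upper bounds are proved over Mellin smoothness classes when $\operatorname{Re}\psi\to\infty$, the curve lies in a sector, and $Y$ has a first moment. For finite smoothness they are logarithmic. Lower bounds are proved there for Brownian motion. Variance-mean mixtures with unknown drift are treated in [3], self-similar processes in [15], and the Poisson process in [6, 13]. These results leave open how the optimal rate depends on $Y$, and whether the curve $\ell$ determines it.

In this paper we address both questions for pointwise estimation of a $\beta$-Hölder density at $x>0$.

* If $Y$ is compound Poisson, the minimax risk has order $(\ln n)^{-\beta/2}$. For every other nonzero $Y$, and any $x'>x$, it lies between constant multiples of $\Omega_x(n)^{-\beta}$ and $\Omega_{x'}(n^c)^{-\beta}$ (Theorem 3.1). Here $\Omega_x(n)$ is essentially the smallest imaginary part of a node in (1) whose kernel cannot be detected from $n$ observations. The constants do not depend on $Y$.
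* If $Y_t$ has a density in $L^q$ for some $q>1$ and $t<x$, then $\Omega_x(n)$ may be replaced by the height at which the imaginary axis first reaches a distance of order $\ln n$ from $\ell$ (Theorem 3.3).
* For gamma and variance gamma processes with nonzero drift, the exact rate is polynomial and changes with $x$ (Theorem 3.4).
* In general the curve does not determine the rate. There is a process with the same curve as Brownian motion whose rate is $n^{-\beta/(2\beta+1)}$ for $x<1$ and $(\ln n)^{-\beta}$ for $x>1$ (Theorem 3.5).

The kernels of [2] serve here as perturbations, in the regime where they oscillate. The main step is Theorem 2.3. It shows that, outside the compound Poisson case, any undetectable perturbation forces a Post–Widder kernel of the same frequency to be undetectable slightly later.

Several tools are borrowed. The passage from a stability estimate to a linear estimator follows Donoho and Liu [7]; Polyanskiy and Wu [12] combine it with complex analysis for mixtures. The resolvent argument is related to Kato's characterization of holomorphic semigroups [9]. We also use Hall's lemma [8] and Newman's contour factor [10], the latter as in [1].

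Section 2 contains the analytic results and Section 3 their statistical consequences, with examples. The proofs are collected in Section 4.

## 2 Post–Widder measures and Laplace inversion

Throughout, $Y$ is a Lévy process in $\mathbb R^d$ that is not identically zero, and $P_t$ is the law of $Y_t$. We call $\ell=\psi(\mathbb R^d)$ a curve also when $d>1$. It is connected, contains $0$, is symmetric about the real axis, and lies in $\{\operatorname{Re}z\ge0\}$. It is bounded if and only if $Y$ is compound Poisson, which is understood to mean without drift [5, Chapter I].

For a complex measure $\mu$, let $\|\mu\|$ be its total variation norm and put $\widehat\mu(u)=\int e^{\mathrm i\langle u,y\rangle}\mu(dy)$. For $f\in L^1(\mathbb R_+)$ set $Q_f=\int_0^\infty f(t)P_t\,dt$. Then
$$\widehat Q_f=\mathcal L[f]\circ\psi,\qquad \sup_\ell|\mathcal L[f]|\le\|Q_f\|\le\|f\|_1. \tag{2}$$
The letters $c,C$ denote positive constants that may change from line to line.

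### 2.1 Post–Widder measures and the curve

**Definition 2.1.** For $x>0$, an integer $N\ge1$ and $\omega\in\mathbb R$, the *Post–Widder measure* is
$$\Pi_{N,x,\omega}=\int_0^\infty\gamma_{N,x}(t)e^{\mathrm i\omega t}P_t\,dt,\qquad \gamma_{N,x}(t)=\frac{(N/x)^{N+1}}{N!}\,t^Ne^{-Nt/x}.$$
For real $n>1$, the *critical frequency* is
$$\Omega_x(n)=\min\Big\{n,\ \inf\{\omega\ge0:\ \|\Pi_{N,x,\omega}\|\le 1/n\text{ for some }N\ge1\}\Big\}.$$

Up to a constant factor, $\gamma_{N,x}(t)e^{\mathrm i\omega t}$ is the kernel of (1) at the node $z=N/x-\mathrm i\omega$. If $T$ has density $\gamma_{N,x}$, then $\|\Pi_{N,x,\omega}\|=\mathbb E\big|\mathbb E[e^{\mathrm i\omega T}\mid Y_T]\big|$. This quantity is even in $\omega$. Moreover,
$$\widehat\Pi_{N,x,\omega}(u)=\Big(1+\frac xN\big(\psi(u)-\mathrm i\omega\big)\Big)^{-N-1},\qquad |\widehat\Pi_{N,x,\omega}(0)|\ge e^{-x^2\omega^2/N}. \tag{3}$$

The geometric counterpart of $\Omega_x$ is
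$$W(r)=\inf\{\omega\ge0:\ \operatorname{dist}(\mathrm i\omega,\ell)\ge r\}\in[r,\infty].$$
Both $\Omega_x$ and $W$ are nondecreasing. They are related as follows.

**Proposition 2.2.**

(i) For every $Y$ we have $\Omega_x(n)\ge\min\{n,\,W(\ln n/(2x))\}$.

(ii) Suppose that $P_{t_0}$ has a density in $L^q(\mathbb R^d)$ for some $q>1$, and let $x_0>0$. Then there are $c,C>0$ such that, for all $r\ge1$ and $N\ge1$,
$$W(r)\le e^{Cr}\qquad\text{and}\qquad\|P_{t_0}*\Pi_{N,x_0,W(N)}\|\le Ce^{-cN}.$$

### 2.2 Stability analysis

The next theorem considers a frequency $\omega$ at which the Post–Widder measure centred at $x'$ is not small. At that frequency, every $f$ with small $Q_f$ behaves as if it vanished on $[0,x]$.

**Theorem 2.3.** Let $0<x<x'$. There are positive constants $M,N_0,c,C$, depending only on $x$ and $x'$, with the following property. Suppose that $Y$ is not compound Poisson, $N\ge N_0$, $\omega\in\mathbb R$ and $\|f\|_1\le1$. If
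$$\|Q_f\|\le e^{-MN}\qquad\text{and}\qquad\|\Pi_{N,x',\omega}\|>e^{-cN},$$
then
$$|\mathcal L[f](\rho+\mathrm i\omega)|\le Ce^{-x\rho}\qquad\text{for all }0\le\rho\le N .$$

Now fix $\beta>0$ and $A>0$, and put $\beta_0=\lceil\beta\rceil-1$. For functions on $[0,\infty)$ define
$$\|f\|_{C^\beta}=\max_{j\le\beta_0}\|f^{(j)}\|_\infty+\sup_{s\ne t}\frac{|f^{(\beta_0)}(s)-f^{(\beta_0)}(t)|}{|s-t|^{\beta-\beta_0}} .$$

**Corollary 2.4.** Let $0<x<x'$ and $0<\varepsilon\le3/4$. Suppose that $\|f\|_1\le1$, $\|f\|_{C^\beta}\le A$ and $\|Q_f\|\le\varepsilon$.

(i) If $Y$ is not compound Poisson, then $|f(x)|\le C\,\Omega_{x'}(\varepsilon^{-c})^{-\beta}$, where $c,C$ depend only on $\beta,A,x,x'$.

(ii) If $Y$ is compound Poisson, then $|f(x)|\le C(\ln(1/\varepsilon))^{-\beta/2}$, where $C$ depends only on $\beta,A,x,Y$.

## 3 Application to statistical inference for Lévy mixtures

### 3.1 Lévy mixture models

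We observe independent copies $X_1,\dots,X_n$ of $Y_T$, whose law is $Q_p$. The law of $Y$ is known. Normal variance-mean mixtures correspond to Brownian motion with drift.

Let $\mathcal P$ be the set of probability densities on $\mathbb R_+$ with $\|p\|_{C^\beta}\le A$. No tail condition is imposed. For $x>0$ the minimax root mean square error is
$$R_n(x)=\inf_{\widehat p}\ \sup_{p\in\mathcal P}\big(\mathbb E_p|\widehat p-p(x)|^2\big)^{1/2},$$
where the infimum runs over all estimators.

### 3.2 Estimating the mixing density

Our main result covers every Lévy process.

**Theorem 3.1.** Let $0<x<x'$.

(i) There are $c,C>0$, depending only on $\beta,A,x,x'$, such that for every $Y$ that is not compound Poisson and every $n\ge2$,
$$c\,\Omega_x(n)^{-\beta}\le R_n(x)\le C\,\Omega_{x'}(n^c)^{-\beta}.$$

(ii) If $Y$ is compound Poisson, then $R_n(x)\asymp(\ln n)^{-\beta/2}$.

In both cases the upper bound is attained by an estimator of the form $n^{-1}\sum_jh_n(X_j)$.

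The function $h_n$ is obtained by duality and is not given in closed form. Some loss in the power of $n$ in (i) is unavoidable: for $Y_t=t$ we have $\Omega_x(n)=n$, while $R_n(x)\asymp n^{-\beta/(2\beta+1)}$.

Since $W(r)\ge r$, Theorem 3.1 and Proposition 2.2(i) reveal a gap among the possible rates.

**Corollary 3.2.** Either $Y$ is compound Poisson and $R_n(x)\asymp(\ln n)^{-\beta/2}$, or $R_n(x)\le C(\ln n)^{-\beta}$ for all $n\ge2$, with $C$ depending only on $\beta,A,x$.

### 3.3 Convergence rates in terms of the curve

A weak integrability condition makes the bounds explicit.

**Theorem 3.3.** Suppose that $Y_{t_0}$ has a density in $L^q(\mathbb R^d)$ for some $q>1$ and some $t_0<x$. Then there are $c,C>0$, which may depend on $Y$, such that for all large $n$,
$$c\,W(C\ln n)^{-\beta}\le R_n(x)\le C\,W(c\ln n)^{-\beta}.$$
In particular, under this assumption:

(i) if $W(2r)=O(W(r))$ as $r\to\infty$, then $R_n(x)\asymp W(\ln n)^{-\beta}$;

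(ii) $R_n(x)\asymp(\ln n)^{-\beta}$ if and only if $W(r)=O(r)$;

(iii) $R_n(x)=O(n^{-c})$ for some $c>0$ if and only if $\liminf_{r\to\infty}r^{-1}\ln W(r)>0$.

### 3.4 Examples

The function $W$ is easy to estimate. We always have
$$W(r)\le r+\sup\{|\operatorname{Im}\psi(u)|:\operatorname{Re}\psi(u)\le r\}.$$
By the intermediate value theorem, $W(r)\ge|\operatorname{Im}\psi(u)|$ whenever $\operatorname{Re}\psi<r$ on the segment $[0,u]$. The following processes on $\mathbb R$ satisfy the assumption of Theorem 3.3 for every $x>0$.

| Process | Order of $W(r)$ | Order of $R_n(x)$ |
|---|---|---|
| nonzero Gaussian part; stable of index $>1$; normal inverse Gaussian; gamma or variance gamma without drift | $r$ | $(\ln n)^{-\beta}$ |
| skewed stable of index $1$ | $r\ln r$ | $(\ln n\,\ln\ln n)^{-\beta}$ |
| stable of index $\alpha<1$ with nonzero drift | $r^{1/\alpha}$ | $(\ln n)^{-\beta/\alpha}$ |

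When $W$ grows exponentially, Theorem 3.3 does not identify the exponent of $n$. We compute it for bilateral gamma processes, which include the gamma and variance gamma processes.

**Theorem 3.4.** Let $d=1$ and
$$\psi(u)=-\mathrm ibu+a_+\ln(1-\mathrm iu/\lambda_+)+a_-\ln(1+\mathrm iu/\lambda_-),$$
where $b\ne0$, $\lambda_\pm>0$, $a_\pm\ge0$ and $a=a_++a_->0$. Then for every $x>0$,
$$R_n(x)\asymp n^{-\beta/(2\beta+2ax+1)} .$$

The last example shows that Theorem 3.3 needs both $t_0<x$ and $q>1$.

**Theorem 3.5.** There are symmetric Lévy processes $Y$ and $\widetilde Y$ on $\mathbb R$ with bounded jumps and the following properties. Both have $\ell=[0,\infty)$. For both, the law at each time $t>1$ has a density in some $L^q$ with $q>1$, so that $R_n(x)\asymp(\ln n)^{-\beta}$ for $x>1$. For $x<1$, however,

(i) $R_n(x)\asymp n^{-\beta/(2\beta+1)}$ for $Y$;

(ii) $R_n(x)=O(n^{-c})$ with some $c>0$ for $\widetilde Y$, although $\widetilde Y_t$ has a density for every $t>0$.

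## 4 Proofs

### 4.1 Proof of Proposition 2.2

(i) Put $D=\operatorname{dist}(\mathrm i\omega,\ell)$. By (3),
$$\|\Pi_{N,x,\omega}\|\ge(1+xD/N)^{-N-1}\ge e^{-2xD}.$$
Hence $\|\Pi_{N,x,\omega}\|\le1/n$ implies $D\ge\ln n/(2x)$.

(ii) We may assume $q\le2$. By the Hausdorff–Young inequality, $\int e^{-C\operatorname{Re}\psi}\,du<\infty$ for some $C$. The Lévy–Khintchine formula and the Cauchy–Schwarz inequality give
$$|\psi(u+v)-\psi(u)-\psi(v)|\le2\sqrt{\operatorname{Re}\psi(u)\operatorname{Re}\psi(v)} .$$
Let $\{u_j\}$ be a maximal $1$-separated subset of $\{\operatorname{Re}\psi\le r\}$. On the unit ball around $u_j$ we have $|\psi-\psi(u_j)|\le C\sqrt r$, and so $\operatorname{Re}\psi\le Cr$. There are therefore at most $e^{Cr}$ points $u_j$, and $\ell\cap\{\operatorname{Re}z\le r\}$ is covered by $e^{Cr}$ discs of radius $C\sqrt r$. Thus the set of $\omega$ with $\operatorname{dist}(\mathrm i\omega,\ell)<r$ has measure at most $Cre^{Cr}$. It contains $[0,W(r))$, which proves the first bound.

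For the second bound let $N$ be large and $\omega=W(N)$, so that $\operatorname{dist}(\mathrm i\omega,\ell)\ge N$. Let $\lambda\ge0$ be the rate and $\mu$ the law of the jumps of size larger than $1$. Removing these jumps gives a process $Y^0$ with laws $P^0_t$ and exponent $\psi^0$, and
$$P_t=\sum_{k\ge0}e^{-\lambda t}\frac{(\lambda t)^k}{k!}\,\mu^{*k}*P^0_t,\qquad|\psi-\psi^0|\le2\lambda,\qquad\mathbb E|Y^0_t|\le C(1+t).$$
In particular $P^0_{t_0}\le e^{\lambda t_0}P_{t_0}$ has a density in $L^q$. Write
$$\gamma_{N,x_0}(t)e^{-\lambda t}(\lambda t)^k/k!=w_k\gamma_k(t),$$
where $\gamma_k$ is the gamma density with shape $N+1+k$ and rate $\sigma=N/x_0+\lambda$. Then $\sum_kw_k=1$. With $\Pi_k=\int\gamma_k(t)e^{\mathrm i\omega t}P_t^0\,dt$ we obtain
$$\|P_{t_0}*\Pi_{N,x_0,\omega}\|\le\sum_kw_k\|P^0_{t_0}*\Pi_k\| .$$

We have $\|\Pi_k\|\le1$. Since $\operatorname{Re}\psi^0\ge0$, we also have
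$$|\widehat\Pi_k|\le\big(1+(N-2\lambda)^2/\sigma^2\big)^{-N/2}\le e^{-c_1N}$$
for some $c_1>0$. By the Riesz–Thorin theorem, convolution with $\Pi_k$ has norm at most $e^{-2c_1N(1-1/q)}$ on $L^q$. By Hölder's inequality, the variation of $P^0_{t_0}*\Pi_k$ on the ball $\{|y|\le S\}$ is at most $C(S^de^{-2c_1N})^{1-1/q}$. The complement of the ball contributes to the sum over $k$ at most
$$\int\gamma_{N,x_0}(t)\,\mathbb P(|Y^0_{t_0+t}|>S)\,dt\le C/S .$$
The choice $S=e^{c_1N/d}$ completes the proof. ∎

### 4.2 Proof of Theorem 2.3

We need two lemmas. The first is a form of Hall's lemma [8, Chapter 12], and we include its standard proof.

**Lemma 4.1.** Let $F$ be holomorphic for $\operatorname{Re}z>0$ and continuous for $\operatorname{Re}z\ge0$, with $|F|\le1$. Let $0<\rho\le S$ and $0<\eta<1$. Suppose that each semicircle $\{|z|=s,\ \operatorname{Re}z\ge0\}$, $S\le s\le2S$, contains a point where $|F|<\eta$. Then $|F(\rho)|\le\eta^{\rho/(120S)}$.

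*Proof.* By compactness we can choose points $\zeta(s)$ with $|\zeta(s)|=s$, $S\le s\le2S$, that run through finitely many closed radial segments in $\{\operatorname{Re}z>0,\ |F|<\eta\}$. Put
$$V(z)=\int_S^{2S}\frac{\mathcal G(z,\zeta(s))}{\operatorname{Re}\zeta(s)}\,ds,\qquad \mathcal G(z,\zeta)=\ln\Big|\frac{z+\bar\zeta}{z-\zeta}\Big|=\frac12\ln\Big(1+\frac{4\operatorname{Re}z\operatorname{Re}\zeta}{|z-\zeta|^2}\Big).$$
Let $a=\operatorname{Re}z$ and $v=s-|z|$, so that $|z-\zeta(s)|\ge|v|$. If $\operatorname{Re}\zeta(s)\ge a/2$, the integrand is at most $a^{-1}\ln(1+2a^2/v^2)$. Otherwise it is at most $2a/\max(|v|,a/2)^2$. Integration in $v$ gives $V\le2\sqrt2\,\pi+16<25$.

The function $V$ is harmonic off the segments and vanishes on the imaginary axis and at infinity. By the maximum principle, $\ln|F|\le(V/25)\ln\eta$. Finally, $\mathcal G(z,\zeta)\ge2\operatorname{Re}z\operatorname{Re}\zeta/|z+\bar\zeta|^2$, so $V(\rho)\ge2\rho/(9S)$. ∎

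**Lemma 4.2.** Let $h\ge0$ be bounded and harmonic in $\{|z|<S,\ \operatorname{Re}z>0\}$, with boundary value $0$ on the open diameter. Then there is $b\in[0,2S^{-1}\sup h]$ such that
$$h(z)=b\operatorname{Re}z\,\big(1+O(|z|/S)\big),\qquad|z|\le S/2,$$
with an absolute implied constant.

*Proof.* Write $\mathrm iz=re^{\mathrm i\theta}$, so that $\operatorname{Re}z=r\sin\theta$. By reflection, $h=\sum_{k\ge1}b_kr^k\sin k\theta$ with $b_kr^k=\frac2\pi\int_0^\pi h\sin k\theta\,d\theta$. Since $|\sin k\theta|\le k\sin\theta$, we get $|b_k|S^k\le kb_1S\le2k\sup h$. Hence
$$|h-b_1r\sin\theta|\le b_1r\sin\theta\sum_{k\ge2}k^2(r/S)^{k-1}.\qquad∎$$

We turn to the theorem. Replace $P_t$, $\psi$, $f$ by $e^{\mathrm i\omega t}P_t$, $\psi-\mathrm i\omega$, $e^{-\mathrm i\omega t}f$. This leaves $Q_f$ unchanged and reduces the claim to $\omega=0$. It preserves the only properties used below: $\|P_t\|\le1$, $\widehat P_t=e^{-t\psi}$, and $\ell$ is an unbounded connected subset of $\{\operatorname{Re}z\ge0\}$.

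Constants $K\ge32$ and $\rho_0\ge2$, depending only on $x,x'$, will be fixed in Step 3. Put
$$F=\mathcal L[f],\qquad\eta=e^{-120KxN},\qquad M=120Kx+1,\qquad\varepsilon=e^{-MN}\le\eta/2 .$$
Assume that $\|Q_f\|\le\varepsilon$ and that
$$|F(\rho)|>e^{-x\rho}\qquad\text{for some }\rho\in[\rho_0,N]. \tag{4}$$
We show that $\|\Pi_{N,x',0}\|\le e^{-cN}$ for large $N$. Since $|F|\le1$, this proves the theorem with $C=e^{x\rho_0}$.

*Step 1: a disc that avoids the curve.* By (4) and Lemma 4.1, there is $s\in[KN,2KN]$ such that $|F|\ge\eta$ on $\{|z|=s,\ \operatorname{Re}z\ge0\}$. By (2), $|F|\le\varepsilon<\eta$ on the closure $\bar\ell$. So $\bar\ell$ does not meet the circle $|z|=s$. Being connected and unbounded, it does not meet the disc $|z|\le s$.

*Step 2: a crude resolvent bound.* Let $\mathcal T$ be the set of $\varphi\in L^1(\mathbb R^d)$ with $|\int\varphi(u)e^{\mathrm i\langle u,y\rangle}du|\le1$ for all $y$. Fourier transforms of integrable functions are dense in $C_0(\mathbb R^d)$, so
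$$\|\mu\|=\sup_{\varphi\in\mathcal T}\Big|\int\varphi\,\widehat\mu\,du\Big|. \tag{5}$$
Fix $\varphi\in\mathcal T$. The functions $\varphi_k=(\widehat Q_f/\varepsilon)^k\varphi$, $k\ge0$, also belong to $\mathcal T$, and $|\varphi_k|\le|\varphi|$. For $z\notin\bar\ell$ define
$$G_k(z)=\int\frac{\varphi_k(u)}{\psi(u)-z}\,du,\qquad G^*(z)=\sup_k|G_k(z)|\le\frac{\|\varphi\|_1}{\operatorname{dist}(z,\ell)}<\infty .$$
Each $G_k$ is holomorphic off $\bar\ell$.

For $\operatorname{Re}z<0$, the function $1/(\psi-z)$ is the Fourier transform of $\int_0^\infty e^{zt}P_t\,dt$. Hence $G^*(z)\le1/|\operatorname{Re}z|$.

For $\operatorname{Re}z>0$, let $f_z(t)=\int_t^\infty e^{-z(v-t)}f(v)\,dv$. Then $\|f_z\|_1\le1/\operatorname{Re}z$ and $\mathcal L[f_z](w)=(F(z)-F(w))/(w-z)$. It follows that
$$F(z)G_k(z)=\int\varphi_k\widehat Q_{f_z}\,du+\varepsilon G_{k+1}(z),$$
and therefore
$$|F(z)|\,G^*(z)\le1/\operatorname{Re}z+\varepsilon G^*(z). \tag{6}$$

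On the circle $|z|=s$, these two estimates give $G^*(z)\le2/(\eta|\operatorname{Re}z|)$. There we also have $|1+z^2/s^2|=2|\operatorname{Re}z|/s$. By Step 1, the maximum principle applies to $(1+z^2/s^2)G_k(z)$ in the disc. It yields $G^*\le16/(3\eta s)\le1/\eta$ for $|z|\le s/2$. Using (6) once more, we find that $G=G_0$ satisfies, in the disc $|z|\le KN/2$,
$$|G|\le1/\eta,\qquad|G|\le1\ \text{ if }\operatorname{Re}z\le-1,\qquad|FG|\le2\ \text{ if }\operatorname{Re}z\ge1. \tag{7}$$

*Step 3: the growth rate of $G$.* The function $v=\max(\ln|G|,0)$ is continuous and subharmonic in this disc. Consider the half-disc $\{|z+1|<KN/4,\ \operatorname{Re}z>-1\}$. By (7), $v$ is bounded there by $120KxN$ times the harmonic measure of the arc. Lemma 4.2 then gives a constant $C_1=C_1(x)\ge\ln2$ such that
$$v(z)\le C_1\qquad\text{if }\operatorname{Re}z\le1\text{ and }|z+1|\le KN/8 .$$

Let $h$ be the harmonic function in $D=\{|z-1|<KN/16,\ \operatorname{Re}z>1\}$ with boundary values $\max(v-C_1,0)$. It vanishes on the diameter, and $v\le C_1+h$ in $D$. By (7) and $|F|\le1$, the subharmonic function $h+\ln|F|$ is nonpositive on $\partial D$, and hence in $D$. So (4) gives $h(\rho)\le x\rho$.

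We apply Lemma 4.2 in $D$, once at $\rho$ and once at $z$. For large $K$ this gives
$$h(z)\le\big(1+O(1/K)\big)\frac{x\rho_0}{\rho_0-1}\operatorname{Re}z\qquad\text{for }|z|\le N,\ \operatorname{Re}z>1 .$$
Fix $K$ and $\rho_0$ so large that the coefficient of $\operatorname{Re}z$ is at most $x''=(x+x')/2$. Then
$$|G(z)|\le e^{C_1}e^{x''\max(\operatorname{Re}z,0)},\qquad|z|\le N. \tag{8}$$

*Step 4: the Post–Widder measure.* Let $N>2x'$ and $E(z)=(1+x'z/N)^{-N-1}$. By (3), Cauchy's formula and Fubini's theorem,
$$\int\varphi\,\widehat\Pi_{N,x',0}\,du=\frac1{2\pi\mathrm i}\int_{-1-\mathrm i\infty}^{-1+\mathrm i\infty}E(z)G(z)\,dz .$$
Since $x''<x'$, we can choose $\tau\in(0,1/2)$ so small that
$$c_2=\min\Big\{\ln(1+x'\tau),\ \tfrac12\ln(1+x'^2/4)\Big\}-x''\tau>0 .$$
Replace the part $|\operatorname{Im}z|\le N/2$ of the line by the other three sides of the rectangle $[-1,\tau N]\times[-N/2,N/2]$.

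On the right side of the rectangle, $|E|\le(1+x'\tau)^{-N}$. For $\operatorname{Re}z\ge-1$ we also have
$$|E(z)|\le C\big(1+(x'\operatorname{Im}z/N)^2\big)^{-(N+1)/2}.$$
With (8), this gives $|EG|\le Ce^{-c_2N}$ on all three sides. On the two remaining half-lines $|G|\le1$, and the integral of $|E|$ is at most $CNe^{-c_2N}$. The whole integral is therefore at most $CNe^{-c_2N}$, uniformly in $\varphi\in\mathcal T$. By (5), the claim follows with $c=c_2/2$. ∎

### 4.3 Proof of Corollary 2.4

For an integer $m>\beta$ put
$$\chi(v)=(1-v^{2m})^m,\qquad\kappa(s)=\frac1{2\pi}\int_{-1}^1\chi(v)e^{-\mathrm ivs}\,dv. \tag{9}$$
Then $|\kappa(s)|\le C(1+|s|)^{-m-1}$, $\int\kappa=1$, and $\int s^j\kappa(s)\,ds=0$ for $1\le j<m$.

**Lemma 4.3.** Let $\|f\|_1\le1$, $\|f\|_{C^\beta}\le A$, $\delta>0$ and $1\le\rho\le\Lambda$. Suppose that $|\mathcal L[f](z)|\le Be^{-(x+\delta)\operatorname{Re}z}$ in the rectangle $[0,\rho]\times[-\Lambda,\Lambda]$. Then
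$$|f(x)|\le C(\Lambda^{-\beta}+\Lambda e^{-\delta\rho}),$$
where $C$ depends only on $\beta,A,B,x,\delta$.

*Proof.* Extend $f$ by zero to the negative half-line. For all real $s$, the value $f(x+s)$ differs by at most $C|s|^\beta$ from its Taylor polynomial of degree $\beta_0$ at $s=0$. Hence
$$\frac1{2\pi\mathrm i}\int_{-\mathrm i\Lambda}^{\mathrm i\Lambda}\chi\Big(\frac z{\mathrm i\Lambda}\Big)e^{xz}\mathcal L[f](z)\,dz=\int\Lambda\kappa(\Lambda s)f(x+s)\,ds=f(x)+O(\Lambda^{-\beta}).$$
Move the contour to the other three sides of the rectangle. On the horizontal sides $|\chi|\le C(\operatorname{Re}z/\Lambda)^m$, so they contribute $O(\Lambda^{-m})$. The right side contributes $O(\Lambda e^{-\delta\rho})$. ∎

Since $|f(x)|\le A$ and $\Omega_{x'}(n)\le n$, it suffices to prove the corollary for small $\varepsilon$.

(i) Let $\delta=(x'-x)/2$, and apply Theorem 2.3 with $x+\delta$ in place of $x$. Its constant $c$ may be decreased, so assume $c\le\delta/(\beta+1)$. Put
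$$N=\lfloor M^{-1}\ln(1/\varepsilon)\rfloor,\qquad\Lambda=\Omega_{x'}(e^{cN}).$$
For small $\varepsilon$ we have $\Lambda\ge1$ by Proposition 2.2(i). By definition, $\|\Pi_{N,x',\omega}\|>e^{-cN}$ for $|\omega|<\Lambda$. So Lemma 4.3 applies with $\rho=\min(N,\Lambda)$.

Now $\Lambda e^{-\delta\Lambda}\le C\Lambda^{-\beta}$, and $\Lambda e^{-\delta N}\le\Lambda^{-\beta}$ because $\Lambda\le e^{cN}$. Hence $|f(x)|\le C\Lambda^{-\beta}$. It remains to note that $e^{cN}\ge\varepsilon^{-c/(2M)}$.

(ii) Here $\operatorname{Re}\psi\not\equiv0$, so $\ell$ contains a nondegenerate continuum in the open half-plane. By (2), the two-constants theorem and Harnack's inequality, $|\mathcal L[f]|\le\varepsilon^c$ on the disc $\{|z-1|\le|z+1|/2\}$. Outside this disc we compare $\ln|\mathcal L[f]|$ with the Green function $\mathcal G(z,1)\ge2\operatorname{Re}z/|1+z|^2$. This gives
$$\ln|\mathcal L[f](z)|\le-c\ln(1/\varepsilon)\frac{\operatorname{Re}z}{|1+z|^2},\qquad\operatorname{Re}z\ge0 .$$
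Lemma 4.3 now applies with $\delta=1$ and with $\rho=\Lambda$ a small multiple of $\sqrt{\ln(1/\varepsilon)}$. ∎

### 4.4 Proof of Theorem 3.1

*Upper bounds.* Let $\Delta$ be the bound of Corollary 2.4 for $\varepsilon=n^{-1/2}$. Let $\mathcal V$ be the space of real functions with finite norm $\|f\|_{\mathcal V}=\max(\|f\|_1,\|f\|_{C^\beta}/A)$. By homogeneity,
$$|f(x)|\le\Delta\big(\|f\|_{\mathcal V}+\sqrt n\,\|Q_f\|\big),\qquad f\in\mathcal V .$$
Every $Q_f$ is absolutely continuous with respect to $\nu=\int_0^\infty e^{-t}P_t\,dt$. We may therefore view $(f,Q_f)\mapsto f(x)$ as a functional on a subspace of $\mathcal V\oplus L^1(\nu)$. The Hahn–Banach theorem gives a Borel function $h_n$ with
$$|h_n|\le\Delta\sqrt n,\qquad\Big|f(x)-\int h_n\,dQ_f\Big|\le\Delta\|f\|_{\mathcal V}.$$
For $p\in\mathcal P$, both the bias and the standard deviation of $n^{-1}\sum_jh_n(X_j)$ are at most $\Delta$.

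*Lower bounds.* We use the following form of the two-point method.

**Lemma 4.4.** Let $\omega\ge1$ and $B\ge1$. Let $g$ be a real function on $[0,\infty)$ with
$$g(x)=1,\qquad|g(t)|\le Be^{-t/B},\qquad\|g^{(j)}\|_\infty\le B\omega^j\ \ (j\le\beta_0+1),\qquad\|Q_g\|\le B/n .$$
Then $R_n(x)\ge c\,\omega^{-\beta}$, where $c$ depends only on $\beta,A,B$.

*Proof.* The derivative bounds give $\|g\|_{C^\beta}\le3B\omega^\beta$, and (2) gives $|\int g|\le B/n$. Let $p_0(t)=\theta e^{-\theta t}$, with $\theta\le1/(2B)$ so small that $\|p_0\|_{C^\beta}\le A/2$. Put
$$p_1=p_0+c_1\omega^{-\beta}\Big(g-p_0\int g\Big).$$
For small $c_1$ we have $p_1\in\mathcal P$ and $\|Q_{p_1}-Q_{p_0}\|\le1/n$. The laws of the two samples then differ by at most $1/2$ on any event, while $p_1(x)-p_0(x)\ge c_1\omega^{-\beta}/2$. The claim follows from [16, Theorem 2.2]. ∎

(i) Let $g_0$ be a smooth function supported in $[-1,1]$ with $g_0(0)=1$. Lemma 4.4 with $g(t)=g_0(n(t-x))$ gives $R_n(x)\ge cn^{-\beta}$.

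It remains to show that $R_n(x)\ge c\omega^{-\beta}$ whenever $\omega\ge0$ and $\|\Pi_{N,x,\omega}\|\le1/n$. In that case (3) gives $\omega\ge c\sqrt N$. Put
$$e_N(s)=(se^{1-s})^N,\qquad g(t)=e_N(t/x)\cos(\omega(t-x)). \tag{10}$$
We have $e_N(t/x)=\gamma_{N,x}(t)/\gamma_{N,x}(x)$, and Stirling's formula gives $\gamma_{N,x}(x)\ge\sqrt N/(ex)$. Hence $\|Q_g\|\le ex/n$. Also $e_N\le e_1$. For $N\ge j+2$, Fourier inversion gives
$$\|e_N^{(j)}\|_\infty\le CN^{-1/2}\int|v|^j(1+v^2/N^2)^{-(N+1)/2}\,dv\le C_jN^{j/2},$$
and for the finitely many smaller $N$ the derivatives are bounded on $[0,\infty)$. Lemma 4.4 therefore applies with $1+\omega\le C\omega$ in place of $\omega$.

(ii) Let $\lambda$ be the jump rate and $\mu$ the jump law. For an integer $m>\beta+2$ and large $\omega\in2\pi x^{-1/2}\mathbb N$, put
$$g(t)=(t/x)^{m-1/2}e^{x-t}\cos(\omega\sqrt t).$$
The first three conditions of Lemma 4.4 hold with a fixed $B$. Substituting $t=s^2$, we see that $\mathcal L[g](z)$ is a fixed multiple of
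$$\int_{\mathbb R}s^{2m}e^{-(1+z)s^2+\mathrm i\omega s}\,ds=(-1)^m\sqrt{\frac\pi{1+z}}\ \partial_\omega^{2m}e^{-\omega^2/(4(1+z))}.$$
This is $O(e^{-c\omega^2})$ on the disc $|z-\lambda|\le\lambda+1/2$. Since
$$Q_g=\sum_{k\ge0}\frac{(-\lambda)^k}{k!}\mathcal L[g]^{(k)}(\lambda)\,\mu^{*k},$$
Cauchy's estimates give $\|Q_g\|\le Ce^{-c\omega^2}$. So Lemma 4.4 applies with $\omega\asymp\sqrt{\ln n}$. ∎

### 4.5 Proof of Theorem 3.3

Since $Y_{t_0}$ has a density, $Y$ is not compound Poisson. By both parts of Proposition 2.2, for small $c'>0$ and large $n$,
$$\Omega_{2x}(n^c)\ge\min\{n^c,\,W(c\ln n/(4x))\}\ge W(c'\ln n).$$
The upper bound thus follows from Theorem 3.1(i) with $x'=2x$.

For the lower bound take $x_0=x-t_0$, $N=\lceil C\ln n\rceil$ and $\omega=W(N)\ge N$. We shift the function (10) and set
$$g(t)=e_N\big((t-t_0)/x_0\big)\cos(\omega(t-x))\,\mathbf 1_{\{t\ge t_0\}}.$$
For large $N$ it has $\beta_0+1$ continuous derivatives, bounded as in Section 4.4. If the constant in the definition of $N$ is large, Proposition 2.2(ii) gives
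$$\|Q_g\|\le ex_0\,\|P_{t_0}*\Pi_{N,x_0,\omega}\|\le1/n .$$
Lemma 4.4 yields the lower bound. Assertions (i)–(iii) follow because $W$ is nondecreasing and $W(r)\ge r$. ∎

### 4.6 Proof of Theorem 3.4

After dividing $Y$ by $b$, we may assume $b=1$. Write $\psi(u)=-\mathrm iu+\phi(u)$ and $\langle u\rangle=1+|u|$. Then
$$\phi(u)=a\ln\langle u\rangle+O(1),\qquad|\phi^{(j)}(u)|\le C_j\langle u\rangle^{-j}\quad(j\ge1). \tag{11}$$
Let $n$ be large and $U=n^{1/(2\beta+2ax+1)}$.

*Upper bound.* Write $\psi(-U)=\rho+\mathrm i\Lambda$, so that $\rho=a\ln U+O(1)$ and $\Lambda=U+O(1)$. Take $m>2\beta+ax+2$ in (9). With $\Phi_n$ the empirical characteristic function of the sample, define
$$\widehat p=\frac{\mathrm i}{2\pi}\int_{-U}^U\chi\Big(\frac{\psi(u)-\rho}{\mathrm i\Lambda}\Big)e^{x\psi(u)}\Phi_n(u)\psi'(u)\,du .$$
Its expectation is an integral along an arc of $\ell$. By Cauchy's theorem we may replace this arc by the vertical segment with the same endpoints. With $p$ extended by zero, this gives
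$$\mathbb E\widehat p=\int\Lambda\kappa(\Lambda s)e^{-\rho s}p(x+s)\,ds .$$

For $|s|\le x$, Bernoulli's inequality gives $\Lambda^{|s|/x}\le1+\Lambda|s|/x$. Hence $e^{-\rho s}\le C(1+\Lambda|s|)^{ax}$ for $s\ge-x$. Let $p^*$ and $e^*$ be the Taylor polynomials at $s=0$ of $p(x+s)$ and $e^{-\rho s}$, of degrees $\beta_0$ and $\beta_0+1$. For all real $s$,
$$|e^{-\rho s}p(x+s)-e^*(s)p^*(s)|\le C(1+\Lambda|s|)^{ax}\big(|s|^\beta+|\rho s|^{\beta_0+2}(1+|s|)^{\beta_0}\big).$$
The integral of $e^*p^*$ against $\Lambda\kappa(\Lambda s)$ equals $p(x)$. So the bias is at most $C(\Lambda^{-\beta}+(\rho/\Lambda)^{\beta_0+2})\le CU^{-\beta}$.

Next, the laws $Q_p$, $p\in\mathcal P$, have uniformly bounded densities. Indeed, $1/(1+\psi(u))-1/(1-\mathrm iu)$ is integrable, so $\int_0^\infty e^{-t}P_t\,dt$ has a bounded density. As $p\le A$, this controls the times $t\le2/a$. For $t\ge2/a$ we have $|\widehat P_t(u)|\le C\langle u\rangle^{-2}$, which controls the remaining times.

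By Plancherel's theorem, $\widehat p=n^{-1}\sum_jh(X_j)$ with $\|h\|_2^2\le CU^{2ax+1}$. Hence $\operatorname{Var}\widehat p\le CU^{2ax+1}/n=CU^{-2\beta}$.

*Lower bound.* Let $J=\lceil\beta+ax+1/2\rceil$, and take an integer $m\ge J+ax$. Choose a real $g\in C_c^\infty(-1,1)$ with $g(0)=1$ whose moments of orders $0,\dots,m-1$ vanish. Put $f(t)=U^{-\beta}g(U(t-x))$. Let $p_0$ be an exponential density with $\|p_0\|_{C^\beta}\le A/2$. Then $p_1=p_0+c_1f\in\mathcal P$ for small $c_1$.

With $\widetilde g(z)=\int g(s)e^{-sz}ds$, we have
$$e^{-\mathrm iux}\widehat Q_f(u)=U^{-\beta-1}e^{-x\phi(u)}\,\widetilde g(\psi(u)/U).$$
The function $\widetilde g$ vanishes to order $m$ at $0$, and $|\widetilde g^{(j)}(z)|\le C_je^{|\operatorname{Re}z|}|z|^{-j-2}$. Also $e^{\operatorname{Re}\psi(u)/U}\le C|u|/U$ for $|u|\ge U$. With (11), this gives for $0\le j\le J$
$$\big|\partial_u^j\big(e^{-x\phi}\,\widetilde g(\psi/U)\big)\big|\le C\langle u\rangle^{-ax-j}\min\{(\langle u\rangle/U)^m,\ U/\langle u\rangle\}.$$
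By Plancherel's theorem, the density $v_f$ of $Q_f$ satisfies
$$\|(y-x)^jv_f(y)\|_2\le CU^{-\beta-ax-1/2-j}=Cn^{-1/2}U^{-j},\qquad0\le j\le J. \tag{12}$$

The density of $Y_t-t$ is continuous away from $0$ and positive on at least one open half-line. By Fatou's lemma, the density $v_0$ of $Q_{p_0}$ is bounded away from zero on an open interval $I\ni x$. The squared Hellinger distance between $Q_{p_0}$ and $Q_{p_1}$ is at most
$$c_1^2\int_I\frac{v_f^2}{v_0}\,dy+c_1\int_{\mathbb R\setminus I}|v_f|\,dy\le\frac Cn .$$
Here we used (12) with $j=0$ on $I$, and with $j=J$ and the Cauchy–Schwarz inequality outside $I$. By [16, Theorem 2.2], $R_n(x)\ge cU^{-\beta}$. ∎

### 4.7 Proof of Theorem 3.5

Lévy processes whose laws pass from singular to absolutely continuous are classical; see [14, Section 27]. The moment computation below adapts the transversality argument of Peres and Solomyak [11].

*Construction.* Let $S_1,S_2,\dots$ be independent continuous-time simple symmetric random walks with jump rate $1$. Let $\pi_t$ be the law of $S_1(t)$ and $H(t)$ its entropy. As the law of a difference of independent Poisson variables, $\pi_v$ is log-concave. Since $S_1$ is a martingale, the inequalities of Gibbs and Jensen give
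$$H(t)<\mathbb E[-\ln\pi_v(S_1(t))]\le H(v),\qquad t<v. \tag{13}$$
Let $h=H(1)$, and let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]$. For a fixed realization of $\xi$, put
$$Y_t=\sum_{k\ge1}\xi_ke^{-hk}S_k(t).$$
This is a symmetric Lévy process with bounded jumps and infinite Lévy measure, so $\ell=[0,\infty)$. For each $t$, almost surely $|S_k(t)|\le k$ for all large $k$.

*Regularity of $P_t$.* Put $\Theta_\alpha(y)=|y|^{-\alpha}$ for $0<\alpha<1$, and $\Theta_1=(2\delta)^{-1}\mathbf 1_{[-\delta,\delta]}$. Suppose that two integer sequences $s,s'$ of at most linear growth first differ at place $k+1$. Then $\sum_j\xi_je^{-hj}(s_j-s'_j)$ has a density bounded by $e^{h(k+1)}$. So the mean of $\Theta_\alpha$ at this variable is at most $Ce^{\alpha hk}$, uniformly in $\delta$.

If $\alpha h<H(t)$, there is $\epsilon\in(0,1)$ with $e^{\alpha h\epsilon}\sum_j\pi_t(j)^{1+\epsilon}<1$. By concavity and subadditivity of $y\mapsto y^\epsilon$,
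$$\mathbb E_\xi\int(\Theta_\alpha*P_t)^\epsilon\,dP_t\le C\,\mathbb E\Big(\sum_{k\ge0}e^{\alpha hk}\prod_{j\le k}\pi_t(S_j(t))\Big)^{\epsilon}\le C\sum_{k\ge0}\Big(e^{\alpha h\epsilon}\sum_j\pi_t(j)^{1+\epsilon}\Big)^k<\infty .$$
This has two consequences for almost every $\xi$.

(a) Let $t>1$ be rational and $\alpha=1$. By Fatou's lemma as $\delta\to0$, the $\epsilon$-th power of the lower symmetric derivative of $P_t$ is $P_t$-integrable. Hence $P_t$ has no singular part, and its density lies in $L^{1+\epsilon}$.

(b) Let $t<1$ and $\alpha<H(t)/h$ be rational. Then the $\alpha$-potential of $P_t$ is finite $P_t$-almost everywhere. Hence $P_t$ vanishes on Borel sets of Hausdorff dimension less than $\alpha$.

We fix such a $\xi$. Both properties pass to later times by convolution. In particular, Theorem 3.3 gives the rate for $x>1$.

*Proof of (i).* Let $v\in(0,1)$ and $\delta>0$ be rational. There are at most $e^{m(H(v)+\delta)}$ integer vectors $(s_1,\dots,s_m)$ with $\prod_k\pi_v(s_k)\ge e^{-m(H(v)+\delta)}$. Let $t\le v$. By (13) and the strong law of large numbers, $(S_1(t),\dots,S_m(t))$ is almost surely one of these vectors for all large $m$. Then, for all large $m$, $Y_t$ lies within $m^2e^{-hm}$ of one of the corresponding points $\sum_{k\le m}\xi_ke^{-hk}s_k$.

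The real numbers with this property form a Borel set of dimension at most $(H(v)+\delta)/h$. Intersecting over $\delta$, we obtain a set $Z_v$ of dimension at most $H(v)/h<1$ with $P_t(Z_v)=1$ for $t\le v$. By (b) and (13), $P_t(Z_v)=0$ for $t>v$. Therefore
$$\vartheta(y)=\min\big\{1,\ \inf\{v\in\mathbb Q\cap(0,1):y\in Z_v\}\big\}$$
satisfies $\vartheta(Y_t)=\min(t,1)$ almost surely, and the set $\{\vartheta<1\}$ is Lebesgue null.

Thus $\min(T,1)$ is observed exactly. For $x<1$, a kernel estimator with compactly supported kernel attains the rate $n^{-\beta/(2\beta+1)}$. This rate is optimal even when $T$ itself is observed [16].

*Proof of (ii).* Let $J_1,J_2,\dots$ be compound Poisson processes with rate $1$ and jumps uniform on $[-1,1]$, independent of each other and of $Y$. We take
$$\widetilde Y=Y+\sum_{k\ge1}b_kJ_k,\qquad b_1=1,\quad0<b_{k+1}\le b_k/2 .$$
By any time $t>0$, some $J_k$ has almost surely jumped. So $\widetilde Y_t$ has a density. The assertions about $\ell$, $t>1$ and $x>1$ hold as for $Y$.

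The law of $Y_t+\sum_{k\le j}b_kJ_k(t)$ is $e^{-jt}P_t$ plus an absolutely continuous measure. Restrict the Post–Widder measure of this process, with parameters $(N,1,\omega)$, to $\{\vartheta<1\}$. Its image under $\vartheta$ is $\gamma_{N,1}(t)e^{\mathrm i\omega t-jt}\,dt$ on $(0,1)$. Its norm is therefore at least $c_0e^{-j}$, where $c_0=\inf_N\int_0^1\gamma_{N,1}(t)\,dt$ is positive by the central limit theorem.

By (5), the norm is lower semicontinuous under bounded pointwise convergence of Fourier transforms. By (3) and compactness, we can therefore choose $b_{j+1}$ so small that, whatever the later choices, the Post–Widder measures of $\widetilde Y$ satisfy
$$\|\widetilde\Pi_{N,1,\omega}\|\ge c_0e^{-j}/2\qquad\text{for }0\le\omega\le e^{j^2},\ N\le e^{2j^2}.$$
For the same $\omega$ and larger $N$, (3) gives $\|\widetilde\Pi_{N,1,\omega}\|\ge e^{-1}$.

If $j$ is large and $e^{(j-1)^2}<n\le e^{j^2}$, both lower bounds exceed $1/n$. Hence $\Omega_1(n)=n$ for $\widetilde Y$ and all large $n$. Theorem 3.1(i) with $x'=1$ completes the proof. ∎

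## References

[1] C. J. K. Batty and T. Duyckaerts. Non-uniform stability for bounded semi-groups on Banach spaces. *J. Evol. Equ.* 8 (2008), 765–780.

[2] D. Belomestny, H. Mai and J. Schoenmakers. Generalized Post-Widder inversion formula with application to statistics. arXiv:1511.09298.

[3] D. Belomestny and V. Panov. Semiparametric estimation in the normal variance-mean mixture model. arXiv:1705.07578.

[4] D. Belomestny and J. Schoenmakers. Statistical Skorohod embedding problem and its generalizations. arXiv:1407.0873.

[5] J. Bertoin. *Lévy Processes.* Cambridge University Press, 1996.

[6] F. Comte and V. Genon-Catalot. Adaptive Laguerre density estimation for mixed Poisson models. *Electron. J. Stat.* 9 (2015), 1113–1149.

[7] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, III. *Ann. Statist.* 19 (1991), 668–701.

[8] P. L. Duren. *Theory of $H^p$ Spaces.* Academic Press, 1970.

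[9] T. Kato. A characterization of holomorphic semigroups. *Proc. Amer. Math. Soc.* 25 (1970), 495–498.

[10] D. J. Newman. Simple analytic proof of the prime number theorem. *Amer. Math. Monthly* 87 (1980), 693–696.

[11] Y. Peres and B. Solomyak. Self-similar measures and intersections of Cantor sets. *Trans. Amer. Math. Soc.* 350 (1998), 4065–4087.

[12] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[13] F. Roueff and T. Rydén. Nonparametric estimation of mixing densities for discrete distributions. *Ann. Statist.* 33 (2005), 2066–2108.

[14] K. Sato. *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press, 1999.

[15] V. Schulmann. Estimation of stopping times for stopped self-similar random processes. arXiv:1905.10165.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
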